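# Outcome-Based Online Reinforcement Learning: A Short Proof of the Coverability Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only the total reward of each episode must explore without knowing which steps earned it. Chen, Jia, Rakhlin and Xie (2025) showed that an optimistic algorithm nevertheless finds an $\varepsilon$-optimal policy in $\widetilde O(C_{\rm cov}H^3/\varepsilon^2)$ episodes, up to the log-covering number of its function classes. We give a short, self-contained proof of their theorem, with the same algorithm, parameters and approximation error. One exponential moment controls the whole training loss. One coupling turns the reward and Bellman errors into a single per-step residual. The coverability inequality follows from maximizing a linear function over a cube. The only probabilistic results we cite are Hoeffding's lemma and Ville's inequality.

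## 1 Introduction

In many sequential tasks, feedback is a single score assigned to a finished episode. Such a score does not identify the per-step rewards, because errors at different steps can cancel. Standard analyses of exploration control a Bellman error at each step (Jin et al., 2021; Xie et al., 2022), so they do not apply directly.

Early work on this problem used linear structure (Efroni et al., 2021). Jia et al. (2025) treated general reward classes offline, and Chen et al. (2025) obtained an online guarantee under coverability. The online proof develops two-sided regression bounds from Freedman's inequality and specializes them separately to rewards and Bellman backups. It then imports a coverability inequality and applies it twice, on state-action pairs and on transition triples. We know of no other proof, and we ask:

> *How much of this machinery does the theorem need?*

We keep the optimism argument of Chen et al. and their use of a reference policy for telescoping. The rest reduces to three statements, each proved in full.

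1. **Coverability is a harmonic sum (Lemma 2).** Written with a quadratic penalty in place of a square root, the coverability inequality is linear in the occupancy densities. It therefore suffices to check densities equal to zero or one, where the $n$-th visit costs a multiple of $1/n$. No burn-in period, regularizer or potential function is needed.

2. **One statistic controls the loss (Proposition 4).** Optimism uses only a lower bound on one loss difference. Each episode contributes a difference of two squared Euclidean distances to it, and we bound the exponential moment of that contribution directly. This replaces all the separate regression guarantees.

3. **One residual carries both errors (Proposition 5).** We realize the $H$ episodes of a round as branches of a common trajectory. Comparing adjacent branches gives one function of the state and action that accounts for both errors. Coverability is then used once per step, and transition triples are not needed.

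Appendix A records where the ideas come from. Appendices B and C contain the complete proof.

## 2 Preliminaries

The setting is that of Chen et al. (2025).

**Markov decision process.** The MDP has horizon $H$, transition kernels $\mathbb T_h$, a fixed initial state $s_1$, and mean rewards $R^\star_h:\mathcal S\times\mathcal A\to[0,1]$. Write $x_h=(s_h,a_h)$ and $\tau=(x_1,\dots,x_H)$. For any sequence of per-step functions $R$, put $R(\tau)=\sum_hR_h(x_h)$. Under every policy, $R^\star(\tau)\le1$ almost surely. An episode reveals $\tau$ and an outcome $r\in[0,1]$ with $\mathbb E[r\mid\tau]=R^\star(\tau)$. (This is the range of $r$ used in Appendix C.3 of Chen et al.)

**Policies and value functions.** Policies are Markov, and $\mathbb E^\pi$ averages over a fresh episode of $\pi$. We write $V^\pi$ for the value of $\pi$ at $s_1$, $V^\star$ for the optimal value, and $Q^\star$ for the optimal action-value function. The policy $\pi\circ_h\pi'$ follows $\pi$ through step $h$ and $\pi'$ afterwards.

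**Function approximation.** The learner has classes $\mathcal F=\prod_h\mathcal F_h$, $\mathcal R=\prod_h\mathcal R_h$ and $\mathcal G=\prod_h\mathcal G_h$ of functions on $\mathcal S\times\mathcal A$. Members of $\mathcal F_h$ and $\mathcal R_h$ take values in $[0,1]$. Put $f_h(s)=\max_af_h(s,a)$ and $f_{H+1}=0$, let $\pi_f$ be the greedy policy of $f$, and define
$$[\mathcal T_{R,h}f](x)=R_h(x)+\mathbb E_{s'\sim\mathbb T_h(\cdot\mid x)}f_{h+1}(s').$$

**Assumption 1 (Realizability).** Some $Q^\sharp\in\mathcal F$ and $R^\sharp\in\mathcal R$ satisfy $\|Q_h^\sharp-Q_h^\star\|_\infty\le\varepsilon_{\rm app}$ and $\|R_h^\sharp-R_h^\star\|_\infty\le\varepsilon_{\rm app}$ for every $h$.

**Assumption 2 (Bellman completeness).** We have $\mathcal F_h\subseteq\mathcal G_h$ and $\inf_{g_h\in\mathcal G_h}\|g_h-\mathcal T_{R,h}f\|_\infty\le\varepsilon_{\rm app}$ for all $h$, $f\in\mathcal F$ and $R\in\mathcal R$.

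**Complexity measures.** Let $d_h^\pi$ be the law of $x_h$ under $\pi$. The *coverability* $C_{\rm cov}\ge1$ is the least constant for which there are distributions $\mu_h$ with $d_h^{\pi_f}\le C_{\rm cov}\mu_h$ for all $h$ and $f\in\mathcal F$. Let $N(\alpha)$ be the largest sup-norm $\alpha$-covering number among the classes $\mathcal F_h,\mathcal R_h,\mathcal G_h$, and set
$$\log N_n=\inf_{\alpha\ge0}\{\log N(\alpha)+n\alpha\}.$$
Throughout, $O(\cdot)$ hides only absolute constants.

## 3 Sample Complexity with Outcome Reward

**Algorithm.** For a hypothesis $\theta=(f,R)$ and a trajectory $\tau$, let
$$\ell_\tau(g;\theta)=\sum_{h=1}^H\big(g_h(x_h)-R_h(x_h)-f_{h+1}(s_{h+1})\big)^2.$$
Let $\mathcal D_t$ be the episodes collected before round $t$. The sum of the reward loss and the Bellman loss of Chen et al. is
$$\mathcal L_t(\theta)=\sum_{(\tau,r)\in\mathcal D_t}\Big[(R(\tau)-r)^2+\ell_\tau(f;\theta)\Big]-\inf_{g\in\mathcal G}\sum_{(\tau,r)\in\mathcal D_t}\ell_\tau(g;\theta).$$

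> **Algorithm 1** (Chen et al., 2025). Fix $\lambda>0$ and any policy $\pi_{\rm ref}$. In each round $t=1,\dots,T$:
>
> 1. Choose $\theta^{(t)}=(f^{(t)},R^{(t)})\in\mathcal F\times\mathcal R$ maximizing $\lambda f_1(s_1)-\mathcal L_t(\theta)$, and put $\pi^{(t)}=\pi_{f^{(t)}}$.
> 2. For each $h\in[H]$, collect one episode of $\pi^{(t)}\circ_h\pi_{\rm ref}$.
>
> Return the uniform mixture $\widehat\pi$ of $\pi^{(1)},\dots,\pi^{(T)}$.

**Theoretical analysis.** The following is the main theorem of Chen et al. We make the convention $T\ge2$ explicit, since $\log T$ vanishes at $T=1$.

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let Assumptions 1 and 2 hold, let $\varepsilon>0$, $\delta\in(0,1)$ and $T\ge2$, and put $L=\log(N_{TH^2}/\delta)$. If*
$$\lambda=c_0\max\Big\{\frac{HL}{\varepsilon},\,TH\varepsilon_{\rm app}\Big\},\qquad T\ge c_1\frac{C_{\rm cov}H^2L\log T}{\varepsilon^2},$$
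*then with probability at least $1-\delta$, Algorithm 1 achieves*
$$V^\star-V^{\widehat\pi}\le\varepsilon+O\big(C_{\rm cov}H^2\log(T)\,\varepsilon_{\rm app}\big).$$

For $\varepsilon_{\rm app}=0$ and $L=\widetilde O(d)$, the algorithm thus needs $TH=\widetilde O(C_{\rm cov}dH^3/\varepsilon^2)$ episodes. The proof is in Appendix C.

**Remark 1.** The original proof treats every candidate return $R(\tau)$ as lying in $[0,1]$ and treats $\mathcal G$ as bounded. We use neither property. In particular, candidate returns may be as large as $H$.

## 4 Conclusion

The coverability guarantee for outcome-based exploration follows from one exponential moment, one coupling and the harmonic series. Lemma 2 makes no reference to outcome feedback, so it can also serve in other analyses of penalized optimism under coverability.

## A Further Related Work

On *outcome feedback*, the closest work is Chen et al. (2025). Their Appendix C.2, which builds on Jia et al. (2025), telescopes the reward error using the value function of $\pi_{\rm ref}$. This is a form of potential-based shaping (Ng et al., 1999). Proposition 5 is a sampled, truncated version of their idea that also absorbs the Bellman error. Its branching resembles the vine roll-outs of Schulman et al. (2015). Later work studies offline policy optimization (Ren and Xie, 2026) and private learning from outcomes in deterministic MDPs (He and Zhou, 2026).

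The *coverability inequality* is due to Xie et al. (2022), who use a burn-in time and a per-state elliptical potential. Chen et al. (2025) quote a regularized version proved by Chen et al. (2024). Liu et al. (2025) prove a one-round penalized inequality by AM–GM. Related decoupling inequalities appear in smoothed online learning (Block et al., 2024; Chen and Yu, 2026), where reducing bounded densities to indicators is also a known device (Haghtalab et al., 2021). We have not seen the sequential inequality proved by the vertex argument below.

*Penalized optimism* as a proof scheme is developed by Liu et al. (2023). Exponential moments of squared-loss differences are standard in analyses of posterior sampling (Dann et al., 2021; Zhang, 2022). Proposition 4 applies that technique to all $2H+1$ squared-loss comparisons of an episode at once.

## B Technical Tools

We use two textbook facts.

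- **Hoeffding's lemma** (Hoeffding, 1963). If $X$ has mean zero and lies in an interval of length $w$, then $\mathbb Ee^{\eta X}\le e^{\eta^2w^2/8}$ for all real $\eta$.
- **Ville's inequality** (Ville, 1939). The probability that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ is at most $\delta$.

**Lemma 2.** *Let $d_1,\dots,d_T$ and $\mu$ be distributions with $d_t\le C\mu$ for all $t$. For all bounded functions $\psi_1,\dots,\psi_T$ and all $\beta>0$,*
$$\sum_{t=1}^T\Big[\beta\,\mathbb E_{d_t}\psi_t-\sum_{k\le t}\mathbb E_{d_k}\psi_t^2\Big]\le\frac{C\beta^2}{4}\sum_{n=1}^T\frac1n.$$

*Proof.* Let $p_t(x)\in[0,1]$ be the density of $d_t$ with respect to $C\mu$, and write $z_t=\psi_t(x)$. The left side is the integral against $C\mu$ of
$$\sum_{t=1}^T\big[\beta p_tz_t-(p_1+\dots+p_t)z_t^2\big].$$
For fixed $z$ this is linear in $p\in[0,1]^T$, so its maximum is attained at some $p\in\{0,1\}^T$. There, an index with $p_t=0$ contributes at most zero. The $n$-th index with $p_t=1$ contributes $\beta z_t-nz_t^2\le\beta^2/(4n)$. ∎

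## C Proofs for Section 3

### C.1 Proof of Theorem 1

We first prove a bound for arbitrary $\lambda$. Since values lie in $[0,1]$, we may assume $\varepsilon,\varepsilon_{\rm app}\le1$. Fix $\alpha\in(0,1]$ and put
$$\kappa=H\log N(\alpha)+\log(1/\delta)+TH^3(\alpha+\varepsilon_{\rm app}^2).$$

**Theorem 3.** *Under Assumptions 1 and 2, for any $\lambda>0$, with probability at least $1-\delta$,*
$$V^\star-V^{\widehat\pi}\le\varepsilon_{\rm app}+\frac{O(H+\kappa)}{\lambda}+\frac{18\lambda HC_{\rm cov}(1+\log T)}{T}.$$

For $\theta=(f,R)$, let $e_h=f_h-\mathcal T_{R,h}f$ be its Bellman error and $D=R-R^\star$ its reward error. Define its misfit on one trajectory and its expected misfit over one round by
$$\xi_\theta(\tau)=\min\Big\{1,\ D(\tau)^2+\sum_{h=1}^He_h(x_h)^2\Big\},\qquad I(\pi,\theta)=\sum_{h=1}^H\mathbb E^{\pi\circ_h\pi_{\rm ref}}\xi_\theta(\tau)\le H.$$
Write $\theta^\sharp=(Q^\sharp,R^\sharp)$. The next two propositions relate the misfit to the loss and to the error in predicted value.

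**Proposition 4.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, for all $t\in[T]$ and $\theta\in\mathcal F\times\mathcal R$,*
$$\mathcal L_t(\theta)-\mathcal L_t(\theta^\sharp)\ge\frac49\sum_{k<t}I(\pi^{(k)},\theta)-O(\kappa).$$

**Proposition 5.** *For each $\theta=(f,R)$ there are bounded functions $\psi_1,\dots,\psi_H$ on $\mathcal S\times\mathcal A$ such that*
$$f_1(s_1)-V^{\pi_f}=\sum_{h=1}^H\mathbb E^{\pi_f}\psi_h(x_h),\tag{1}$$
$$\sum_{h=1}^H\mathbb E^\pi\psi_h(x_h)^2\le32\,I(\pi,\theta)\quad\text{for every policy }\pi.\tag{2}$$

**Proof of Theorem 3.** Work on the event of Proposition 4, and let $\psi_h^{(t)}$ be the functions given by Proposition 5 for $\theta^{(t)}$. The algorithm prefers $\theta^{(t)}$ to $\theta^\sharp$, and $Q_1^\sharp(s_1)\ge V^\star-\varepsilon_{\rm app}$. Hence
$$
\begin{aligned}
\lambda\big(V^\star-\varepsilon_{\rm app}-V^{\pi^{(t)}}\big)
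&\le\lambda\big(f_1^{(t)}(s_1)-V^{\pi^{(t)}}\big)-\big[\mathcal L_t(\theta^{(t)})-\mathcal L_t(\theta^\sharp)\big]\\
&\le\lambda\big(f_1^{(t)}(s_1)-V^{\pi^{(t)}}\big)-\frac49\sum_{k\le t}I(\pi^{(k)},\theta^{(t)})+O(H+\kappa)\\
&\le\frac1{72}\sum_{h=1}^H\Big[72\lambda\,\mathbb E^{\pi^{(t)}}\psi_h^{(t)}(x_h)-\sum_{k\le t}\mathbb E^{\pi^{(k)}}\psi_h^{(t)}(x_h)^2\Big]+O(H+\kappa).
\end{aligned}
$$
The second line includes the term $k=t$ at a cost of at most $H$. The third uses (1) and (2).

Sum over $t$ and, for each $h$, apply the deterministic Lemma 2 with $d_t=d_h^{\pi^{(t)}}$ and $\beta=72\lambda$. The total is at most $18\lambda^2HC_{\rm cov}(1+\log T)+O(T(H+\kappa))$. Divide by $\lambda T$. ∎

**Proof of Theorem 1.** Since $L>\log N_{TH^2}$ and $N(\cdot)$ is nonincreasing, some $\alpha>0$ satisfies $\log N(\alpha)+TH^2\alpha\le L$. For $c_1\ge6$, the condition on $T$ gives $\alpha\le\varepsilon/(4H)$.

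If $N(\alpha)=1$, every $f\in\mathcal F$ is within $2\alpha+\varepsilon_{\rm app}$ of $Q^\star$. A greedy action then loses at most twice this amount in $Q^\star$-value. Summing over the $H$ steps gives $V^\star-V^{\widehat\pi}\le\varepsilon+2H\varepsilon_{\rm app}$, as required.

Otherwise $L\ge\log2$, so $H+\kappa=O(HL+TH^3\varepsilon_{\rm app}^2)$. Substituting $\lambda$ into Theorem 3 and using $1+\log T\le3\log T$ yields
$$V^\star-V^{\widehat\pi}\le\varepsilon_{\rm app}+\frac{O(\varepsilon+H^2\varepsilon_{\rm app})}{c_0}+\frac{54c_0}{c_1}\,\varepsilon+54c_0C_{\rm cov}H^2\log(T)\,\varepsilon_{\rm app}.$$
Choose $c_0$, and then $c_1$, large enough. ∎

### C.2 Proof of Proposition 5

Draw $\tau\sim\pi$. For each $h\in[H]$, let $\tau^h$ copy $\tau$ up to and including $s_{h+1}$, and then follow $\pi_{\rm ref}$ with fresh randomness. Thus $\tau^h$ has the law of an episode of $\pi\circ_h\pi_{\rm ref}$.

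Split $D(\tau^h)=P_h+B_h$, where $P_h=\sum_{j\le h}D_j(x_j)$ comes from the shared prefix and $B_h$ from the branch. Note that $B_H=0$, and set $P_0=B_0=0$. Define $S_h=P_h+\min\{B_h,1\}$ and
$$
\begin{aligned}
\Delta_h&=e_h(x_h)+S_h-S_{h-1}\\
&=\big[f_h-\mathcal T_{R^\star,h}f\big](x_h)+\min\{B_h,1\}-\min\{B_{h-1},1\}.
\end{aligned}\tag{3}
$$
Given $x_h$, both $B_{h-1}$ and $B_h$ are generated using only the transition kernels and $\pi_{\rm ref}$. Therefore
$$\psi_h(x)=\mathbb E[\Delta_h\mid x_h=x]$$
defines one bounded function that serves for every $\pi$.

**Proof of (1).** Sum the second line of (3) over $h$. The branch terms cancel. For $\pi=\pi_f$ we have $f_h(x_h)=f_h(s_h)$, so the remaining terms have expectation
$$\sum_{h=1}^H\mathbb E^{\pi_f}\big[f_h(s_h)-f_{h+1}(s_{h+1})-R_h^\star(x_h)\big]=f_1(s_1)-V^{\pi_f}.$$

**Proof of (2).** All rewards are nonnegative and $R^\star(\tau^h)\le1$, so $P_h,B_h\ge-1$. The second line of (3) then gives $|\Delta_h|\le4$.

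Also $|S_h|\le|D(\tau^h)|$: the two quantities agree if $B_h\le1$, and otherwise $0\le P_h+1=S_h\le D(\tau^h)$. The first line of (3) therefore gives
$$\Delta_h^2\le3\big[e_h(x_h)^2+D(\tau^h)^2+D(\tau^{h-1})^2\big],$$
where, here and below, terms involving $\tau^0$ are omitted. Since $x_h$ lies on $\tau^h$,
$$\Delta_h^2\le16\big[\xi_\theta(\tau^h)+\xi_\theta(\tau^{h-1})\big].$$
Indeed, this follows from $|\Delta_h|\le4$ if either misfit equals $1$, and from the preceding display otherwise. Jensen's inequality gives $\mathbb E^\pi\psi_h(x_h)^2\le\mathbb E\Delta_h^2$, and summing over $h$ proves (2). ∎

### C.3 Proof of Proposition 4

**Reduction to one statistic.** Given $\omega=(f,R,g,g')$ and an episode $(\tau,r)$, define vectors $u,v,y,m\in\mathbb R^{2H+1}$ as follows.

| Coordinate | $u$ | $v$ | target $y$ | mean $m$ |
|---|---|---|---|---|
| step $h$, for $\theta$ | $f_h(x_h)$ | $g_h(x_h)$ | $R_h(x_h)+f_{h+1}(s_{h+1})$ | $[\mathcal T_{R,h}f]\,(x_h)$ |
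| step $h$, for $\theta^\sharp$ | $g'_h(x_h)$ | $Q^\sharp_h(x_h)$ | $R^\sharp_h(x_h)+Q^\sharp_{h+1}(s_{h+1})$ | $[\mathcal T_{R^\sharp,h}Q^\sharp]\,(x_h)$ |
| outcome | $R(\tau)$ | $R^\sharp(\tau)$ | $r$ | $R^\star(\tau)$ |

With $Z_\omega=\|u-y\|^2-\|v-y\|^2$, the definition of the loss reads
$$\mathcal L_t(\theta)-\mathcal L_t(\theta^\sharp)=\sup_{g\in\mathcal G}\ \inf_{g'\in\mathcal G}\ \sum_{\mathcal D_t}Z_\omega.$$
Put $\gamma=\varepsilon_{\rm app}+\alpha\le2$. To bound this from below, use Assumption 2 to choose $g$ with $\|g_h-\mathcal T_{R,h}f\|_\infty\le\gamma$ for all $h$. Also clip $g'$ to $[0,2]$, which cannot increase $Z_\omega$ because the targets lie in that interval. Let $\Omega$ be the set of all tuples so obtained. It suffices to show that, with probability at least $1-\delta$,
$$\sum_{\mathcal D_t}Z_\omega\ge\frac49\sum_{k<t}I(\pi^{(k)},\theta)-O(\kappa)\qquad\text{for all }t\in[T],\ \omega\in\Omega.\tag{4}$$

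**One episode.** Fix $\omega\in\Omega$ and a policy $\pi$. Put $A=\|u-m\|^2$, so that $A\ge\xi_\theta(\tau)$. In the three rows of the table, $|v-m|$ is at most $\gamma$, $3\varepsilon_{\rm app}$ and $H\varepsilon_{\rm app}$ respectively. The middle bound uses Assumption 1 and $Q_h^\star=\mathcal T_{R^\star,h}Q^\star$. Thus $\|v-m\|^2\le b:=11H^2\gamma^2$, and expanding the squares gives
$$Z_\omega\ge A-b-2M,\qquad M=\langle u-v,\,y-m\rangle.$$

Write $M$ as a sum of $H+1$ martingale increments. The $h$-th consists of the two step-$h$ coordinates and is centered given $x_1,\dots,x_h$. The last is the outcome coordinate and is centered given $\tau$. Under each conditioning, the relevant entries of $u-v$ are fixed, and each relevant target lies in an interval of length one. So the increments lie in intervals of predictable lengths $w_j$ with
$$\sum_jw_j^2\le2\|u-v\|^2\le4(A+b).$$
Applying Hoeffding's lemma with $\eta=1/2$ to each increment in turn gives
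$$\mathbb E^\pi e^W\le1,\qquad W=\frac M2-\frac{A+b}{8}.$$
Now $-Z_\omega/4\le W-A/8+3b/8$, and $e^{-A/8}\le(1+\xi_\theta/8)^{-1}\le1-\xi_\theta/9$. By Cauchy–Schwarz,
$$\mathbb E^\pi e^{-Z_\omega/8}\le e^{3b/16}\big(\mathbb E^\pi e^W\big)^{1/2}\big(\mathbb E^\pi e^{-A/8}\big)^{1/2}\le\exp\Big(\frac{3b}{16}-\frac{\mathbb E^\pi\xi_\theta}{18}\Big).\tag{5}$$

**All episodes.** List the episodes in the order played, and let $\pi_i$ be the policy of episode $i$, which is determined by the earlier episodes. Put
$$X_n(\omega)=\sum_{i\le n}\Big[\frac49\,\mathbb E^{\pi_i}\xi_\theta-Z_\omega(\tau_i,r_i)-\frac{3b}2\Big].$$
By (5), $e^{X_n(\omega)/8}$ is a nonnegative supermartingale started at $1$.

Covering each of the $4H$ component functions partitions $\Omega$ into at most $K=N(\alpha)^{4H}$ cells, within which corresponding components differ by at most $2\alpha$. Choose one tuple from each nonempty cell. By Ville's inequality and a union bound, with probability at least $1-\delta$, every chosen tuple satisfies $X_n\le8\log(K/\delta)$ for all $n$.

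The step coordinates in the table have size $O(1)$ and vary by $O(\alpha)$ within a cell. The outcome coordinates have size at most $H$ and vary by at most $2H\alpha$. Hence $Z_\omega$ and $\xi_\theta$ vary by $O(H^2\alpha)$ within a cell. On the same event, for all $\omega\in\Omega$ and $n\le TH$,
$$X_n(\omega)+\tfrac32nb\le8\log(K/\delta)+O(TH^3\alpha)+\tfrac32THb=O(\kappa).$$
Taking $n=(t-1)H$ gives (4). ∎
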